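# Transformers with Nearly Orthogonal Positional Encodings Can Provably Fail to Learn a Teacher Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Zhao, Gu and Cao (2026) proved that gradient descent trains a one-layer transformer with position-only attention to recover a broad class of teachers, assuming exactly orthonormal positional encodings. We study how far this assumption can be relaxed for the linear teachers in their class. For sequences of length $D$, we exhibit a vector of norm $a/D$ whose addition to all encodings prevents recovery forever if $a>1$, and does not if $a<1$. A larger offset leaves a constant fraction of the initial excess loss, although the teacher remains representable to any accuracy. The cause is interference among queries that share a target. We measure it by an explicit index, prove recovery when the index is below one, and show that the value one cannot be improved. For independent Gaussian encodings in $\mathbb R^r$, this gives a sharp threshold: learning all sparse linear teachers requires $r=(1+o(1))D^2/(2\pi)$, although the Gram matrix is close to the identity as soon as $r\gg D$.

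## 1 Introduction

Attention layers learn where to look through positional encodings. Analyses of this process commonly take the encodings to be orthogonal, so that the attention patterns of different positions can be updated separately. A standard justification is that random vectors in high dimension are nearly orthogonal (Bietti et al., 2023).

Several training guarantees rest on this idealization. Nichani et al. (2024) used it to study causal structure, and Zhang et al. (2025) to study group-sparse classification. Wang et al. (2024) proved convergence for sparse token selection with one-hot encodings. They also treated encodings of logarithmic dimension, by averaging the model over freshly drawn encodings. Zhang et al. (2026) unified pooled convolutions, graph convolutions on regular graphs, sparse token selection and group-sparse prediction in one teacher class. With orthonormal encodings, they showed that gradient descent from zero recovers these teachers with excess loss $\Theta(1/T)$.

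It is natural to expect the same for any fixed, well-conditioned encodings. Such encodings only change the objective by a well-conditioned linear substitution, which preserves expressivity and creates no local minima. We show that this expectation is false, and locate the point at which recovery breaks down.

Our contributions are as follows.

- **A counterexample.** We keep the data, architecture, initialization and sparse token selection teacher of Zhang et al. (2026), and translate all encodings by one short vector. Any prescribed set of positions, up to a constant fraction of them, then never learns its targets. For one position, the critical length of this translation is $(1+o(1))/D$.
- **A matching recovery guarantee.** For sufficiently well-conditioned encodings, gradient descent recovers the teacher whenever an interference index is below one. No symmetry of the encodings is needed.
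- **A sharp dimension for random encodings.** Gaussian encodings learn all sparse linear teachers above dimension $D^2/(2\pi)$, and miss some teacher between $D\log^5D$ and that threshold. Pooling and regular-graph teachers of fixed degree need only dimension $O(D^{3/2})$. Thus non-orthogonality separates teachers that have identical dynamics in the orthonormal theory.

## 2 Problem setup

The input $X\in\mathbb R^{d\times D}$ has independent standard Gaussian entries. We consider the teachers of Zhang et al. (2026) with identity activation:
$$f^*(X)=V^*XS^*,\qquad 0\ne V^*\in\mathbb R^{M\times d}.$$
Column $i$ of $S^*$ is $\mathbf 1_{\mathcal T_i}/K$, where $\mathcal T_i\subseteq[D]$ is a set of $K$ *targets*. The label is $Y=f^*(X)+\mathcal E$, with independent centered noise of finite variance.

**Example 2.1 (Shared targets).** In sparse token selection, all $\mathcal T_i$ equal one set $\mathcal T$. The case $K=M=1$ is the group-sparse linear predictor.

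**Example 2.2 (Balanced targets).** In average pooling, and in graph convolution on a regular graph, every token belongs to exactly $K$ target sets.

**One-layer transformer.** Given fixed encodings $P=[p_1,\dots,p_D]\in\mathbb R^{r\times D}$, the student outputs
$$W_VXS,\qquad S=\mathcal S\big(P^\top W_{KQ}P/\sqrt D\big),$$
where $\mathcal S$ is the column-wise softmax. We train both matrices from zero by gradient descent on $\mathcal L=\frac12\mathbb E\|Y-W_VXS\|_F^2$. Throughout, the step size satisfies
$$0<\eta\le \frac1{C_0D^2(1+\|V^*\|_F^2)}\tag{2.1}$$
for a large absolute constant $C_0$. For unit-norm rows of $V^*$ and large $D$, this includes the range $\eta=O(M^{-1}D^{-5/2})$ of Zhang et al. (2026).

We write $\mathrm{Ex}(t)$ for the excess loss $\mathcal L-\frac12\mathbb E\|\mathcal E\|_F^2$ after $t$ steps. Gradient descent *learns* the teacher if $W_V^{(t)}\to V^*$ and $S^{(t)}\to S^*$.

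**Non-orthogonality.** Let
$$G=P^\top P,\qquad \epsilon=\|G-I\|_2.$$
Zhang et al. (2026) assume $\epsilon=0$. Whenever $\epsilon<1$, the student can realize every logit matrix, so the infimum of the excess loss is zero. We define the *interference index*
$$\Gamma=\max_{j,b\in[D]}\ \max_{\pm}\sum_{i\ne b:\ j\in\mathcal T_i}(G_{ib})_\pm ,$$
where $x_\pm=\max(\pm x,0)$. It is a one-sided, teacher-dependent version of the cumulative coherence of Tropp (2004).

## 3 Main results

We begin with an explicit counterexample.

**Theorem 3.1.** For every $a>1$ there are $\beta_0,C_1>0$ with the following property. Let $D\ge C_1K^{C_1}$, let $\mathcal T_i=\mathcal T$ for all $i$, and let $V^*\neq0$ be arbitrary. Take orthonormal vectors $o_1,\dots,o_D$ and any $B\subseteq[D]$ with $1\le|B|\le\beta_0D$. Set
$$p_i=o_i-\frac aD\sum_{b\in B}o_b .$$

1. For every $b\in B$, the target attention $\sum_{j\in\mathcal T}S^{(t)}_{jb}$ never exceeds its initial value $K/D$, and it tends to zero.
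2. For every $t\geq0$,
$$\mathrm{Ex}(t)\ge\frac{|B|}D\Big(1-\frac KD\Big)\mathrm{Ex}(0).$$

Here $\epsilon=O(a\sqrt{|B|/D})$. For $|B|=1$, the objective differs from that of Zhang et al. (2026) by a linear substitution with condition number $1+O(D^{-1/2})$. This already turns $1/T$ convergence into permanent failure. For $|B|$ proportional to $D$, an arbitrarily small constant $\epsilon$ leaves a constant fraction of the loss.

The next theorem gives a range in which recovery survives.

**Theorem 3.2.** There is an absolute constant $C_2$ such that gradient descent learns the teacher whenever
$$\Gamma+C_2\,\epsilon\sqrt K\,(1+\epsilon\sqrt D)<1.$$
In that case $\mathrm{Ex}(T)=O(1/T)$, with a constant depending on the instance and on $\eta$.

Consider the encodings of Theorem 3.1 with $|B|=1$ and $0\le a<1$. They have $\Gamma\le a$ and $\epsilon=O(D^{-1/2})$, so the teacher is learned once $D/K$ is large. Hence $a=1$ is a sharp threshold for every $V^*$, and the right-hand side in Theorem 3.2 cannot be increased.

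Failure does not require specially structured encodings.

**Theorem 3.3.** For every $\delta\in(0,1]$ there is $C_3$ with the following property. Suppose that $D\ge C_3$, $\epsilon\le(\log D)^{-2}$, and $\max_{i,j}|(G-I)_{ij}|\le D^{-1/2}$. Suppose also that some $b$ satisfies
$$\sum_{i\ne b}(G_{ib})_-\ge1+\delta(1+\epsilon\sqrt D).$$
Let $K=1$, with $\mathcal T_i=\{1\}$ if $i=b$ or $G_{ib}<0$, and $\mathcal T_i=\{2\}$ otherwise. If $\|V^*\|_F\ge D^{C_3}$, then $S^{(t)}_{1b}\to0$, and for all $t$,
$$S^{(t)}_{1b}\le\frac5{\delta D},\qquad \mathrm{Ex}(t)\ge\frac13\|V^*\|_F^2.$$

The norm condition makes attention train faster than the value matrix. It does not cause failure by itself: by Theorem 3.2, orthonormal encodings learn the same teacher with the same step size.

**Corollary 3.4.** Fix $\delta\in(0,1)$. Let $p_i\sim\mathcal N(0,I_r/r)$ be independent, with $r\ge D\log^5D$. There are $\kappa=\kappa(\delta)>0$ and an absolute constant $C_4$ such that the following hold with probability tending to one as $D\to\infty$.

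1. If $r\ge(1+\delta)D^2/(2\pi)$, every teacher with $K\le\kappa D$ is learned.
2. If $r\le(1-\delta)D^2/(2\pi)$, some teacher with $K=1$ is not learned, for any step size satisfying (2.1).
3. If $r\ge C_4\sqrt K D^{3/2}$, every teacher of Example 2.2 is learned.

Thus an extension of the guarantee of Zhang et al. (2026) to fixed Gaussian encodings, valid simultaneously for their whole class, fails from nearly linear dimension up to $D^2/(2\pi)$.

## 4 Proof sketch

**Step 1. Own gradients and interference.** The value matrix stays a multiple $c_tV^*$ of the teacher's. The logits equal $G\Lambda_tG$, where column $i$ of $\Lambda_t$ accumulates the negative gradients of query $i$. Each logit is therefore its own accumulated gradient plus interference from the other entries.

**Step 2. Learned queries keep moving.** Softmax cannot produce exact zeros, so the margins of learned queries grow without bound. One unlearned query holds $c_t$ slightly below one, and this makes the other margins grow like $\log t$. For Theorem 3.1 we control this growth through three scalars. For general encodings, we bound the distance from the logits to a reference matrix growing like $\log t$.

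**Step 3. A summability threshold.** Suppose the queries sharing a target with $b$ have total inner product $-\gamma$ with $p_b$. Their progress reduces the attention of $b$ on that target to order $t^{-\gamma}$. The correcting gradient is proportional to this attention. It is not summable when $\gamma<1$, which forces recovery. It is summable when $\gamma>1$, and an analysis of the early phase shows that its sum is too small for an escape.

## 5 Conclusions and limitations

Good conditioning of the positional encodings does not ensure that a transformer learns its teacher. Inner products of order $1/D$ add up across queries that share a target, and recovery can fail once their sum exceeds one.

Our results concern population gradient descent with identity activation. Theorem 3.2 is asymptotic and does not give a polynomial training time. The teacher in Theorem 3.3 and Corollary 3.4(2) depends on the encodings and has a polynomially large value matrix. Theorem 3.1 has neither restriction. We leave open ReLU teachers, and the threshold for a fixed unit-norm teacher with random encodings.

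## A Notation

We write $s_i,s_i^*$ for the columns of $S,S^*$, and $s_{ji},s^*_{ji}$ for their entries. For other matrices, a single subscript $i$ or $b$ denotes a column. We put $\Delta x=x_{t+1}-x_t$ and omit $t$ when it is clear. Matrix inner products are Frobenius products, and $\Pi=I-\mathbf 1\mathbf 1^\top/D$. Unless stated otherwise, $C$ is an absolute constant that may change between occurrences. The constants in the theorems are chosen so that $\epsilon\le1/50$, which we assume from now on.

## B Additional related works

**Non-orthogonal embeddings.** Vural et al. (2026) analyze a few gradient steps with random embeddings on a recall task. Our thresholds concern the entire trajectory. They are consistent with the logarithmic dimension of Wang et al. (2024), where the query encodes its target set and averaging over encodings restores symmetry.

**Softmax optimization.** Schaul et al. (2019) identified interference combined with softmax saturation as a source of plateaus. This is the closest earlier description of our mechanism that we know. Li et al. (2021) proved exponential delays for policy gradient. Lin et al. (2025) gave non-convergence examples with low-dimensional features and chosen initializations. Tarzanagh et al. (2023) proved local convergence of attention to directions that may be suboptimal, and Varre et al. (2026) studied polarization under joint value and attention training. Our failures occur from zero, on realizable problems, with Gram matrices tending to the identity.

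**Techniques.** The reduction to scalars in Appendix D follows Wang et al. (2024) and Zhang et al. (2026). Comparing iterates with a logarithmically growing reference is an idea from the implicit-bias literature (Soudry et al., 2018). Lemma E.2 is a Łojasiewicz-type argument.

## C Gradient descent updating rules

On matrices with zero column sums, define the self-adjoint operator $\mathcal GQ=\Pi GQG$. It satisfies
$$(\mathcal G-I)Q=Q(G-I)+\Pi(G-I)QG,\tag{C.1}$$
so $\|\mathcal G-I\|\le3\epsilon$ and $\|\mathcal G^{-1}-I\|\le4\epsilon$. Put $h=\eta\|V^*\|_F^2/D\le1/(C_0D^3)$, and define
$$F=\tfrac12\|cS-S^*\|_F^2,\qquad \mu_i=c\|s_i\|^2-\langle s_i,s_i^*\rangle,$$
$$q_{ji}=s^*_{ji}-cs_{ji}+\mu_i,\qquad \lambda_{ji}=cs_{ji}q_{ji}.$$
Then $\partial_cF=\sum_i\mu_i$. The matrix $\lambda$ is the negative gradient of $F$ in the logits, and its columns sum to zero.

**Lemma C.1.** We have $W_V^{(t)}=c_tV^*$, $S^{(t)}=\mathcal S(A_t)$ and $\mathrm{Ex}(t)=\|V^*\|_F^2F_t$, where $c_0=0$, $\Lambda_0=0$ and
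$$\Delta c=-\eta\sum_i\mu_i,\qquad\Delta\Lambda=h\lambda,\qquad A=\mathcal G\Lambda.$$
Moreover, $0\le c_t\le2\sqrt{D/K}$, $\Delta c\le\eta D/K$, $\inf_{t\ge1}c_t>0$, and
$$F_{t+1}\le F_t-\frac\eta2\Big(\sum_i\mu_i\Big)^2-\frac h2\langle\lambda,\mathcal G\lambda\rangle,\qquad F_0=\frac D{2K}.\tag{C.2}$$

*Proof.* The excess loss is $\frac12\sum_{i,j}\|s_{ji}W_V-s_{ji}^*V^*\|_F^2$. At $W_V=cV^*$, its gradients in $W_V$ and $W_{KQ}$ are $(\sum_i\mu_i)V^*$ and $-\|V^*\|_F^2P\lambda P^\top/\sqrt D$. Centering the logits does not change the softmax, so the recursions follow. In particular,
$$c_{t+1}=(1-\eta\|S\|_F^2)c_t+\eta\langle S,S^*\rangle,\tag{C.3}$$
which gives $c_t\geq0$ and $\Delta c\le\eta D/K$.

If $F_t\le F_0$, then $c_t\le c_t\|S\|_F\le2\|S^*\|_F=2\sqrt{D/K}$. The first two derivatives of softmax are bounded by absolute constants. Hence the Hessian of $F$ in $(c,A)$ has norm at most $CD$ on $0\le c\le3\sqrt D$. Taylor's theorem and (2.1) give (C.2) by induction.

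Finally, $\sum_i\mu_i=-1$ at $t=0$, so $F_1<F_0$. Since $F_t\ge F_0-Dc_t$, we get $c_t\ge(F_0-F_1)/D$ for $t\geq1$. ∎

We call $E=A-\Lambda$ the *interference*. The next lemma controls it through a reference matrix.

**Lemma C.2.** Let $R$ be a fixed $D\times D$ matrix with column norms at most $\sqrt K$, and let $\ell_t\ge0$ be nondecreasing. Put $Z=\ell\,\Pi R-A$ and $N^2=\langle Z,\mathcal G^{-1}Z\rangle$. Then $0.94N^2\le\|Z\|_F^2\le1.06N^2$, and
$$\Delta(N^2)\le2\Delta\ell\big(\langle Z,R\rangle+4\epsilon\sqrt{KD}\|Z\|_F\big)-2h\langle Z,\lambda\rangle+\xi,\tag{C.4}$$
where $\xi=4KD(\Delta\ell)^2+2h^2\langle\lambda,\mathcal G\lambda\rangle$. For every $b$,
$$\Big\|E_b-\ell\,\Pi\sum_{i\ne b}G_{ib}R_i\Big\|\le C\epsilon\big(\ell\sqrt K(1+\epsilon\sqrt D)+\|Z\|_F\big).\tag{C.5}$$

*Proof.* The norm comparison follows from $\|\mathcal G-I\|\le0.06$. Expanding $N_{t+1}^2$ with $\Delta Z=\Delta\ell\,\Pi R-h\mathcal G\lambda$ gives (C.4).

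For (C.5), note that $E=(\mathcal G-I)\Lambda$ and
$$\|\Lambda-\ell\Pi R\|_F\le C(\epsilon\ell\sqrt{KD}+\|Z\|_F).$$
Apply (C.1) to $Q=\Pi R$. Column $b$ of the first term is within $\epsilon\sqrt K$ of $\Pi\sum_{i\ne b}G_{ib}R_i$. Column $b$ of the second has norm at most $\epsilon\|RGe_b\|\le\epsilon\sqrt K(1+\epsilon\sqrt D)$. ∎

## D Proof of Theorem 3.1

Put $\beta=|B|/D$, $n=(D-K)/K$ and $\gamma=(1+a)/2>1$. In this appendix $C$ may depend on $a$, and $\beta_0$ is sufficiently small in terms of $a$. The symbol $o(1)$ denotes a quantity made arbitrarily small by enlarging $C_1$, uniformly in the other parameters and in time.

### D.1 Reduction to three scalars

We have $G=(I-\frac aD\mathbf 1\mathbf 1_B^\top)(I-\frac aD\mathbf 1_B\mathbf 1^\top)$, so $\mathcal GQ=QG$. By induction, every column of $\Lambda$ is a multiple of $\Pi\mathbf 1_{\mathcal T}$, with a common coefficient $u$ outside $B$ and $v$ inside $B$. The corresponding coefficients of $A$ are
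$$x=k_1u-k_2v,\qquad y=-k_3u+k_4v,$$
where
$$k_1=1+a^2\beta(1-\beta),\quad k_2=a\beta(1-a\beta),\quad k_3=a(1-\beta)(1-a\beta),\quad k_4=(1-a\beta)^2.$$
For small $\beta_0$ we have $k_3\ge\gamma k_1$. Therefore
$$y\le v-\gamma x\qquad\text{whenever }x,v\ge0.\tag{D.1}$$

A column with coefficient $z$ puts mass $\theta(z)=e^z/(n+e^z)$ on $\mathcal T$. It contributes $\varphi(c,z)/K$ to $F$, where
$$\varphi=\tfrac12\big[(c\theta-1)^2+c^2(1-\theta)^2/n\big].$$
Direct differentiation gives
$$\psi:=-\partial_z\varphi=c\theta(1-\theta)\Big[1-c\theta+\frac{c(1-\theta)}n\Big],\qquad\frac{\psi}{1-\theta}=\frac{c^2(1-\theta)}n-c\,\partial_c\varphi.\tag{D.2}$$
With $h'=hD/(K^2(D-K))$, the updates are
$$\Delta u=h'\psi(c,x),\qquad\Delta v=h'\psi(c,y),$$
$$\Delta c=-\frac{\eta D}K\big[(1-\beta)\partial_c\varphi(c,x)+\beta\,\partial_c\varphi(c,y)\big].$$
Since $c\le3\sqrt n$, the increments of $x$ and $y$ are $o(1)$. Set $x_*=\frac14\log n$. Then
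$$\psi(c,z)=(1+o(1))\,ce^z/n\qquad\text{for }z\le x_*+1.\tag{D.3}$$

### D.2 Two phases of training

**Lemma D.1.** For all $t$, we have $y_t\le0\le x_t$ and $0\le v_t\le3$.

*Proof.* **First phase.** Whenever $y\le0\le x\le x_*+1$, (D.3) gives
$$0\le\Delta v\le(1+o(1))e^{-x}\Delta u,\qquad\Delta x\ge0.9\Delta u\ge0,\qquad\Delta y\le0.\tag{D.4}$$
Let $t_1$ be the first time with $x\ge x_*$. Up to and including that time, $y\le0\le x$ and
$$0\le v\le\frac{1+o(1)}{0.9}\sum e^{-x}\Delta x\le2.$$
If $t_1=\infty$, we are done.

**Second phase.** We prove by induction that $x_t\ge x_*$ and $0\le v_t\le3$ for $t\geq t_1$. By (D.1), these bounds imply $y_t<0$. Suppose they hold for $t_1\le t<T$. Then $x_T\ge x_*$, by (D.4) and because steps are smaller than one. Also, (D.1) and (D.3) give
$$0\le\Delta v\le Ch'\frac cn e^{-\gamma x}\qquad(t_1\le t<T).\tag{D.5}$$

It remains to bound $v_T$. Define
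$$m=1-\theta(x),\qquad H(x)=x+e^x/n,\qquad\Xi_0=1,\qquad\Delta\Xi=h'\frac cn(m+\beta).$$
The function $H$ is convex and $H'(x)=1/m$. We claim that
$$\Xi_t\le CH(x_t)\qquad(t_1\le t\le T).\tag{D.6}$$
To prove this, we estimate from both sides the sum
$$\Sigma_t=\sum_{t'<t}\frac{(1-\beta)\Delta u+\beta\Delta v}{m}.$$

For the upper bound, we have $m\ge1/2$ before $t_1$. From $t_1$ on, (D.5) gives $\beta\Delta v/m\le o(1)\Delta\Xi$. Thus $\sum_{t'<t}\beta\Delta v/m\le4+o(1)\Xi_t$. Using $\Delta u=(\Delta x+k_2\Delta v)/k_1$, $k_2\le a\beta$ and $\Delta x/m\le\Delta H$, we obtain
$$\Sigma_t\le H(x_t)+C+o(1)\Xi_t.\tag{D.7}$$

For the lower bound, let $t_0$ be the first time with $c\ge1/4$. Before $t_0$, (D.2) gives $\psi(c,x)/m\ge3c/(4(n+1))$. Each such summand of $\Sigma_t$ is therefore at least $\Delta\Xi/8$.

From $t_0$ until $T$, we have $c\ge1/4$. This follows from (C.3), since
$$\langle S,S^*\rangle\ge\frac DK(1-\beta)\theta(x),\qquad\|S\|_F^2\le\frac DK\Big(\theta(x)+\frac1n\Big)\le\frac{3D}K\theta(x).$$
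Average the second identity in (D.2) over the columns, and use $1-\theta(y)\ge\max(m,1/2)$. This gives
$$\frac{(1-\beta)\Delta u+\beta\Delta v}m\ge\frac{\Delta\Xi}8+\frac{h'K}{\eta D}\,c\,\Delta c.$$
We have $c_{t_0}\le1/4+\eta D/K$, and (C.2) gives $\sum(\Delta c)^2\le\eta D/K$. Hence, if $t\geq t_0$,
$$\sum_{t_0\le t'<t}c\,\Delta c=\frac12\Big(c_t^2-c_{t_0}^2-\sum_{t_0\le t'<t}(\Delta c)^2\Big)\ge-\frac{\eta D}K.$$
In all cases $\Sigma_t\ge(\Xi_t-1)/8-h'$. Together with (D.7), this proves (D.6).

Finally, consider $x\le\log n$ and $x\ge\log n$ separately, using $m\geq1/2$ in the first case and $\beta\ge1/D$ in the second. We find
$$\sup_{x\ge x_*}\frac{e^{-\gamma x}H(x)^\gamma}{m+\beta}\le(1+\log n)^\gamma\big(2n^{-\gamma/4}+Dn^{-\gamma}\big)=o(1),$$
because $\gamma>1$ and $D\ge C_1K^{C_1}$. By (D.5) and (D.6), $\Delta v\le o(1)\Xi^{-\gamma}\Delta\Xi$ for $t_1\le t<T$. Since $\Delta\Xi\le1\le\Xi$, these increments sum to $o(1)$. Thus $v_T\le3$. ∎

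*Proof of Theorem 3.1.* Lemma D.1 gives $\theta(y_t)\le\theta(0)=K/D$. By (D.3) and the bound on $v$, the series $\sum_tc_te^{y_t}$ converges. Since $\inf_{t\geq1}c_t>0$, we get $\theta(y_t)\to0$. For $y\le0$,
$$\min_c\varphi(c,y)=\frac n{2(n+e^{2y})}\ge\frac12\Big(1-\frac KD\Big).$$
Initially $\varphi=1/2$ in every column. Summing over $B$ proves the loss bound. ∎

## E Proof of Theorem 3.2

In this appendix $O(\cdot)$ refers to $t\to\infty$ and may hide $\eta$ and any parameter of the instance. The constant $C$ remains absolute. Put $g_t=\|\lambda\|_F+|\sum_i\mu_i|$. By (C.2), $F_t-F_{t+1}$ is at least a fixed positive multiple of $g_t^2$.

**Lemma E.1.** The pair $(c_t,S^{(t)})$ converges. Denote limits by bars, let $J_i$ be the support of $\bar s_i$, and put $k_i=|J_i\cap\mathcal T_i|$. Then
$$\bar c\,\bar s_{ji}=s_{ji}^*+\bar\mu_i\quad(j\in J_i),\qquad\bar\mu_i=\frac{\bar c-k_i/K}{|J_i|},\qquad\sum_i\bar\mu_i=0.\tag{E.1}$$

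*Proof.* Since $g_t\to0$ and $c_t$ stays away from zero, every limit point satisfies the first and third equations. Summing the first over $J_i$ gives the second. These equations determine a limit point from its supports, so there are finitely many. A bounded sequence with vanishing increments and finitely many limit points converges. ∎

Two consequences will be used below. If $\bar\mu_i\le0$, then $J_i\subseteq\mathcal T_i$. Also, for $j\notin J_i$,
$$\bar q_{ji}>0\ \text{ if }j\in\mathcal T_i,\qquad\bar q_{ji}=\bar\mu_i\ \text{ otherwise}.\tag{E.2}$$
Indeed, in the first case $\bar q_{ji}=1/K+\bar\mu_i$. When $\bar\mu_i\le0$, this equals $\bar c\,\bar s_{j'i}>0$ for any $j'\in J_i$.

**Lemma E.2.** We have $F_t-\bar F=O(1/t)$, $\sum_{t'\le t}g_{t'}=O(\log t)$ and $\|q-\bar q\|_F=O(\sqrt{g_t})$. For $j\notin J_i$ we have $s_{ji}=O(t^{-1/2})$, and $s_{ji}=O(1/t)$ if $\bar q_{ji}\ne0$.

*Proof.* Let $U=cS$ and $\tilde U=U-\bar U$. Every column of $\tilde U$ sums to $c-\bar c$, and $|\tilde U_{ji}|=O(U_{ji})$. Since $U_{ji}q_{ji}=\lambda_{ji}$,
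$$\langle U-S^*,\tilde U\rangle=-\langle q,\tilde U\rangle+(c-\bar c)\sum_i\mu_i=O(g_t).$$
If $\bar q_{ji}\ne0$, then $\tilde U_{ji}=U_{ji}=\lambda_{ji}/q_{ji}=O(g_t)$. Hence also
$$\langle\bar U-S^*,\tilde U\rangle=-\langle\bar q,\tilde U\rangle=O(g_t).$$
Subtracting and adding these estimates gives $\|\tilde U\|_F^2=O(g_t)$ and $F_t-\bar F=O(g_t)$. The former bounds $q-\bar q$. The latter and (C.2) show that $F_t-\bar F$ decreases at each step by a fixed multiple of its square. Thus $F_t-\bar F=O(1/t)$ and $\sum_{t'\ge t}g_{t'}^2=O(1/t)$.

By Cauchy–Schwarz, $\sum_{t\le t'\le2t}g_{t'}=O(1)$, which gives the logarithmic bound. It also shows that each $s_{ji}$ changes by a bounded factor on $[t,2t]$, and that $g_{t'}=O(1/t)$ for some $t'$ in this interval. The bounds on $s_{ji}$ hold at $t'$, and therefore at $t$. ∎

Let $\omega_i=1,\frac12,0$ according as $\bar\mu_i$ is negative, zero or positive. We apply Lemma C.2 for $t\geq1$, with $R_i=\omega_i\mathbf 1_{J_i}$ and $\ell=\log t$. The entries of $R_i$ lie in $[0,1]$ and vanish outside $\mathcal T_i$.

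**Lemma E.3.** We have $\|Z\|_F\le C\epsilon\sqrt{KD}\,\ell+O(\sqrt\ell)$.

*Proof.* Write $Z=\Pi\Psi$, where
$$\Psi_{ji}=-\log s_{ji}-\omega_i\ell\,\mathbf 1\{j\notin J_i\}.$$
On $J_i$ we have $\Psi_{ji}=O(1)$. Off $J_i$ we have $\Psi_{ji}\ge-O(1)$, by (E.2) and Lemma E.2. Since $\Pi R$ is nonpositive off the supports,
$$\langle Z,R\rangle=\langle\Psi,\Pi R\rangle\le O(1).$$

Next we bound $-\langle Z,\lambda\rangle=-\sum_{i,j}\Psi_{ji}\lambda_{ji}$. Entries with $j\in J_i$ contribute $O(g_t)$. For the others, $|\Psi_{ji}|e^{-\Psi_{ji}}=O(1)$, and there are three cases.

- If $\bar q_{ji}>0$, then eventually $\lambda_{ji}\ge0$, so the contribution is at most $O(g_t)$.
- If $\bar q_{ji}<0$, then $\omega_i=1$ and $s_{ji}=e^{-\Psi_{ji}}/t$, so the contribution is $O(1/t)$.
- If $\bar q_{ji}=0$, then $\omega_i=\frac12$ and $q_{ji}=O(\sqrt{g_t})$, so the contribution is $O(\sqrt{g_t/t})$.

Consequently, (C.4) gives
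$$\Delta(N^2)\le C\epsilon\sqrt{KD}\,N\Delta\ell+O(g_t+1/t).$$
After summation, the running maximum $\hat N$ of $N$ satisfies $\hat N^2\le C\epsilon\sqrt{KD}\,\hat N\ell+O(\ell)$. This proves the lemma. ∎

*Proof of Theorem 3.2.* If $\bar c\ge1$, then (E.1) forces $\bar\mu_i=0$ for all $i$, $\bar c=1$ and $\bar S=S^*$. Lemma E.2 then gives the rate. Suppose instead that $\bar c<1$.

Any column with $\bar\mu_i\ge0$ has $k_i<K$, so it misses a target $j$. For this target, $\Psi_{ji}\ge\ell/2-O(1)$, whence $\|Z_i\|\ge\ell/3-O(1)$. Since $\epsilon\sqrt K<1/C_2$, Lemma E.3 shows that this cannot hold in every column. Some $\bar\mu_i$ is therefore negative, and by (E.1) some $\bar\mu_b$ is positive. Put $J=J_b$. Both $J$ and $J^c$ are nonempty.

For a vector $w$, let $\operatorname{gap}(w)$ be its average on $J$ minus its average on $J^c$. The vector $\iota=\sum_{i\ne b}G_{ib}R_i$ satisfies $\|\iota\|_\infty\le\Gamma$ and $\|\iota\|\le\epsilon\sqrt{KD}$. One of $J,J^c$ has at least $D/2$ elements, so
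$$\operatorname{gap}(\iota)\le\Gamma+\epsilon\sqrt{2K}.$$
By (C.5), Lemma E.3 and the hypothesis, there is $\sigma>0$ such that $\operatorname{gap}(E_b)\le(1-\sigma)\ell$ for large $t$.

On $J^c$ we have $\bar q_{jb}>0$, so $\sum_{j\notin J}\Lambda_{jb}$ is eventually increasing. As $\Lambda_b$ sums to zero, $\operatorname{gap}(\Lambda_b)\le O(1)$. It follows that
$$\operatorname{gap}(A_b)\le(1-\sigma)\ell+O(1).$$
However, Lemma E.2 gives $s_{jb}=O(1/t)$ on $J^c$, so $\operatorname{gap}(A_b)\ge\ell-O(1)$. This is a contradiction. ∎

## F Proof of Theorem 3.3

Here $K=1$. Within a column, $*$ denotes its target. Put
$$u_i=\Lambda_{*i},\qquad\zeta=\frac1{12D^2},\qquad\tau_t=h\sum_{t'<t}c_{t'},\qquad\ell_t=\log\big(D^2(1+\tau_t)\big).$$
We use Lemma C.2 with $R=S^*$. The symbol $o(1)$ refers to $D\to\infty$ with $\delta$ fixed, uniformly in time.

### F.1 Alignment of the logits

**Lemma F.1.** If $c_t\le1-\zeta$ for all $t\le T$, then for all $t\le T$,
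$$\|Z\|_F\le C\sqrt D\,\ell\,\Big[\epsilon+\Big(\frac{\log D}\ell\Big)^{1/8}\Big].$$
In particular, $\|\Lambda\|_F\le C\sqrt D\,\ell$.

*Proof.* Fix a column $i$, and put $\alpha=A_i-\ell e_*$ and $\chi=e_*-cs_i$. Then
$$-\langle Z_i,\lambda_i\rangle=c\sum_{j<k}s_{ji}s_{ki}(\alpha_j-\alpha_k)(\chi_j-\chi_k).$$
Pairs of non-targets contribute nonpositively. The summand for the pair $\{*,j\}$ is
$$s_{*i}s_{ji}(A_{*i}-A_{ji}-\ell)(1-cs_{*i}+cs_{ji}).$$
Its last factor lies in $[\zeta,2]$. Since $s_{ji}\le e^{A_{ji}-A_{*i}}$, the summand is at most $e^{-\ell}$.

Let $z_i=\min_{j\ne*}(A_{*i}-A_{ji})$. The minimizing pair contains a largest entry of $s_i$, so it has $s_{*i}s_{ji}\ge e^{-|z_i|}/D^2$. Using $\Delta\ell\le D^2e^{-\ell}\Delta\tau\le2\Delta\ell$, we obtain
$$-h\langle Z,\lambda\rangle\le\Delta\ell\Big[2-\zeta D^{-4}\max_ie^{\ell-|z_i|}(\ell-z_i)_+\Big].\tag{F.1}$$

We have $\sum(\Delta\ell)^2\le2h$, so (C.2) gives $\sum\xi\le1$. Dropping the negative term in (F.1) and applying (C.4) gives
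$$\Delta(N^2)\le(C\sqrt D\,N+4)\Delta\ell+\xi.$$
Summing and taking the running maximum yields the preliminary bound $N\le C\sqrt D\,\ell$. This proves the lemma while $\ell\le101\log D$.

For $\ell\ge100\log D$, put $w=\sqrt{\ell\log D}$, so that $10\log D\le w\le\ell/10$. We claim that
$$\Delta(N^2)\le\Big[\frac{7N^2}{4\ell}+CD(w+\epsilon^2\ell)\Big]\Delta\ell+\xi.\tag{F.2}$$

Suppose first that $|z_i|\le\ell-w$ for some $i$. The subtracted term in (F.1) is then at least $e^w/(12D^6)\geq D^2\ell/600$. By the preliminary bound, the other terms multiplying $\Delta\ell$ in (C.4) total at most $CD\ell$. Thus $\Delta(N^2)\le\xi$.

Otherwise, each column has one of two types.

- If $z_i>\ell-w$, then $A_{*i}\ge(1-1/D)z_i$ because $A_i$ is centered. Hence $Z_{*i}\le w$.
- If $z_i<-(\ell-w)$, then two entries of $Z_i$ differ by at least $1.9\ell$. Hence $\|Z_i\|\ge4\ell/3$ and $Z_{*i}\le3\|Z_i\|^2/(4\ell)$.

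Therefore
$$\langle Z,S^*\rangle+4\epsilon\sqrt D\|Z\|_F\le Dw+\frac{4\|Z\|_F^2}{5\ell}+C\epsilon^2D\ell.$$
Since $\|Z\|_F^2\le1.06N^2$, this proves (F.2).

Divide (F.2) by $\ell_{t+1}^{7/4}$ and use $1+\frac74\Delta\ell/\ell_t\le(\ell_{t+1}/\ell_t)^{7/4}$. Summing from the first time with $\ell\ge100\log D$ gives
$$N^2/\ell^{7/4}\le CD\big[(\log D)^{1/4}+\epsilon^2\ell^{1/4}\big],$$
as required. ∎

### F.2 Interference on the unlearned query

Put $\gamma=1+\delta/2$ and $\rho(\tau)=\min\{\tau/D,\log(1+\tau)\}$. Let $\tau_*=D^{C'}$, where $C'\geq2$ is large in terms of $\delta$. We choose $C_3$ large in terms of $C'$.

If $c_t\le\eta D$, then $c_{t+1}\le2\eta D$. Otherwise $\Delta(c^2)\le3\eta Dc=3D^2\Delta\tau/\|V^*\|_F^2$. By induction, $c_t^2\le4D^2(1+\tau_t)/\|V^*\|_F^2$. Thus
$$c_t\le\frac1{D(1+\tau_*)}\qquad\text{whenever }\tau_t\le\tau_*.\tag{F.3}$$
For $c\le1$, the definition of $\lambda$ also gives
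$$cs_{*i}(1-s_{*i})(1-cs_{*i})\le\lambda_{*i}\le c(1+c)s_{*i}.\tag{F.4}$$

**Lemma F.2.** Suppose that $c_t\le1-\zeta$ and $u_b(t)\le\log(4/\delta)$ for all $t\le T$. Then $E_{1b}\le o(1)-\gamma\rho(\tau_t)$ for all $t\le T$.

*Proof.* **Late times.** If $\tau\ge\tau_*$, then (C.5) and Lemma F.1 give
$$\frac{E_{1b}}\ell\le-\sum_{i\ne b}(G_{ib})_-+C\epsilon+C\epsilon\sqrt D\big(\epsilon+(C')^{-1/8}\big)\le-\gamma.$$
This suffices because $\ell\ge\rho(\tau)$.

**Early times.** The case $\tau=0$ is trivial, so let $0<\tau\le\tau_*$. Then $\epsilon\ell=o(1)$. By (F.4), each $u_i$ is nonnegative and nondecreasing. For a non-target $j$, we have $\Delta\Lambda_{ji}\le cs_{ji}\Delta\tau$. Hence (F.3) implies
$$\sum_{j\ne*}(\Lambda_{ji})_+\le\frac1D,\qquad\|\Lambda_i\|_1\le2u_i+\frac2D.\tag{F.5}$$

Apply (C.1) to $\Lambda$. By the choice of teacher and (F.5), entry $(1,b)$ of the first term is at most
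$$D^{-1/2}(u_b+1)-\sum_{i\ne b}(G_{ib})_-u_i.$$
The same entry of the second term is at most
$$2D^{-1/2}\sum_i|G_{ib}|\,\|\Lambda_i\|_1\le CD^{-1/2}\big(u_b+1+\epsilon\|\Lambda\|_F\big)=o(1).$$
Consequently,
$$E_{1b}\le o(1)-\sum_{i\ne b}(G_{ib})_-u_i.\tag{F.6}$$

We now bound most $u_i$ from below. Let $\Omega_i=\max_jE_{ji}-\min_jE_{ji}$, and let $\bar\Omega_i$ be its average over the preceding steps, with weights $\Delta\tau/\tau$. At all those steps, $\|E\|_F\le C\epsilon\sqrt D\,\ell=o(\sqrt D)$. Thus only $o(D)$ columns have $\bar\Omega_i>\delta/8$. By Cauchy–Schwarz, they contribute at most $o(1)\epsilon\sqrt D$ to $\sum_{i\ne b}(G_{ib})_-$.

Consider any other column. Its largest non-target entry of $\Lambda$ lies in $[-u_i/(D-1),1/D]$. Therefore, at each preceding step,
$$\frac1{s_{*i}(1-s_{*i})}=2+\frac{1-s_{*i}}{s_{*i}}+\frac{s_{*i}}{1-s_{*i}}\le e^{\Omega_i}\big(2+D+e^{u_iD/(D-1)}\big).$$
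Sum (F.4), using (F.3), the monotonicity of $u_i$ and Jensen's inequality. This gives
$$u_i\big(2+D+e^{u_iD/(D-1)}\big)\ge(1-1/D)e^{-\delta/8}\tau.\tag{F.7}$$

Suppose that $u_i<(1-\delta/4)\rho(\tau)$. Then $u_ie^{u_iD/(D-1)}$ is at most $e^2\tau/D$ for $\tau\le D$, and at most $(1+\tau)^{1-\delta/8}\log(1+\tau)$ for $\tau>D$. The left side of (F.7) is thus at most $(1-\delta/4+o(1))\tau$, a contradiction. It follows that
$$\sum_{i\ne b}(G_{ib})_-u_i\ge(1-\delta/4)(1+\delta)\rho(\tau)\ge\gamma\rho(\tau).$$
Together with (F.6), this proves the lemma. ∎

### F.3 Closing the induction

*Proof of Theorem 3.3.* The hypotheses of Lemma F.2 hold at time zero. Assume they hold up to time $T$. Since $A_b$ is centered, $\sum_je^{A_{jb}}\ge D$. Hence, for $t\le T$,
$$s_{1b}\le\frac{e^{u_b+E_{1b}}}D\le\frac5{\delta D}e^{-\gamma\rho(\tau)}.\tag{F.8}$$

**The bound on $u_b$.** By (F.4),
$$-\Delta(e^{-u_b})\le e^{-u_b}\Delta u_b\le(1+c)e^{E_{1b}}\Delta\tau/D.$$
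Before $\tau_*$ we have $c=o(1)$, and after it $\rho(\tau)=\log(1+\tau)$. Summing and using $\Delta\tau\le1$ gives
$$1-e^{-u_b(T+1)}\le\frac{1+o(1)}D\int_0^\infty e^{-\gamma\tau/D}\,d\tau+\frac CD\int_0^\infty(1+\tau)^{-\gamma}\,d\tau.$$
The right side is $1/\gamma+o(1)\le1-\delta/4$. Thus $u_b(T+1)\le\log(4/\delta)$.

**The bound on $c$.** Consider a time $t\le T$ with $c_t\ge1-3\zeta$. By (F.3), $\tau_t>\tau_*$. Then (F.8) gives $s_{1b}\le1/(4D)$, and so
$$\mu_b\ge c/D-s_{1b}\ge1/(2D).$$
Put $\pi_i=s_{*i}(1-s_{*i})$. We have $-\mu_i\le\pi_i+3\zeta$, and (F.4) gives $\lambda_{*i}\ge\pi_i^2/2$. Using $x-y\le x^4/y^3$ for $x\geq0$ and $y>0$, we get
$$-\sum_i\mu_i\le\sum_i\Big(\pi_i-\frac1{4D^2}\Big)\le64D^6\sum_i\pi_i^4\le256D^6\|\lambda\|_F^2.$$
By (C.2), $\sum_t\|\lambda\|_F^2\le2D/h$. The positive increments of $c$ at all such times therefore total at most $512D^8/\|V^*\|_F^2\le\zeta$. A step starting below $1-3\zeta$ ends below $1-3\zeta+\eta D\le1-2\zeta$. Hence $c_{T+1}\le1-\zeta$.

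The induction is complete, so (F.8) holds for all $t$. Lemma C.1 gives $\tau_t\to\infty$, and thus $s_{1b}\to0$. Finally,
$$F_t\ge\frac12\min_{c}\|cs_b-e_1\|^2=\frac12\Big(1-\frac{s_{1b}^2}{\|s_b\|^2}\Big)\ge\frac12(1-Ds_{1b}^2)\ge\frac13.\qquad∎$$

## G Proof of Corollary 3.4

For $r\geq D$, the Gaussian Gram matrix satisfies $\epsilon\le C\sqrt{D/r}$ with probability at least $1-2e^{-D}$ (Vershynin, 2018, Theorem 4.6.1). Conditionally on $p_b$, the entries $G_{ib}$ with $i\ne b$ are independent $\mathcal N(0,\|p_b\|^2/r)$ variables. The positive part of a standard Gaussian has mean $1/\sqrt{2\pi}$.

Put $\gamma_0=D/\sqrt{2\pi r}$. Gaussian and chi-square concentration, with a union bound, show that with probability $1-o(1)$,
$$\max_{i,j}|(G-I)_{ij}|\le C\sqrt{\frac{\log D}r},\qquad\sum_{i\ne b}(G_{ib})_\pm=(1+o(1))\gamma_0$$
for all $b$ and both signs. We work on these events, on which $\epsilon\sqrt D\le C\gamma_0$.

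In case 1, every teacher has $\Gamma\le(1+\delta)^{-1/2}+o(1)$. The remaining term in Theorem 3.2 is at most $C\sqrt{K/D}$, so that theorem applies for small $\kappa$.

In case 2, $\gamma_0\ge(1-\delta)^{-1/2}$. Hence $\sum_{i\ne b}(G_{ib})_-\ge1+\delta'(1+\epsilon\sqrt D)$ for some $\delta'\in(0,1]$ depending only on $\delta$. The other conditions on $G$ in Theorem 3.3 follow from $r\ge D\log^5D$. That theorem supplies the required teacher.

In case 3, each sum defining $\Gamma$ has at most $K$ terms, so $\Gamma\le\epsilon\sqrt K$. The left side of the condition in Theorem 3.2 is at most
$$C\big(\sqrt{KD/r}+\sqrt K D^{3/2}/r\big),$$
which is below one when $C_4$ is large. ∎
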